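# The Exact Advantage of the Weighted $L_{p-q}$ Model over $L_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained in sparse recovery by subtracting $\alpha\|y\|_q$ from $\|y\|_p$, where $0<p\le 1<q\le 2$ and $0<\alpha\le1$. For Gaussian measurements and signals with $s$ nonzero entries of equal magnitude, $s$ sublinear in the dimension, the success curve of the weighted $L_{p-q}$ model is that of $L_p$ minimization translated by $(c_{p,q}+o(1))\,\alpha s^{1-1/p+1/q}$ nonzero entries. The constant $c_{p,q}>0$ is explicit. In polynomial dimension, this translation can turn almost certain failure into almost certain recovery if and only if $1/p-1/q\le 1/2$. For uniform recovery the gain is at most one nonzero entry, for every matrix.

2020 *Mathematics Subject Classification.* 90C26, 94A12, 60D05

*Keywords.* Compressed sensing, non-convex minimization, difference of norms, phase transition

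## 1. Introduction

Compressed sensing, which goes back to Donoho [6] and Candès, Romberg and Tao [3], asks for the reconstruction of a sparse vector $x\in\mathbb R^M$ from $z=Ax$, where $A\in\mathbb R^{N\times M}$ and $N\ll M$. The standard model, convex for $p=1$ and non-convex for $0<p<1$ [12], is

$$\min_y\ \|y\|_p\quad\text{s.t.}\quad Ay=z. \tag{1}$$

Esser et al. [8] and Yin et al. [23] replaced the objective by $\|y\|_1-\|y\|_2$, and Zhao et al. [24] by $\|y\|_p-\|y\|_q$. Nigam and Yadav [15] studied the weighted $L_{p-q}$ model

$$\min_y\ \|y\|_p-\alpha\|y\|_q\quad\text{s.t.}\quad Ay=z, \tag{2}$$

stated a restricted isometry condition for it, and concluded that it is more effective than (1).

Sufficient conditions, such as those in [13, 15, 23], cannot establish a comparison of this kind, and the evidence has been mainly numerical [14, 23]. The closest theorem is due to Tran and Webster [19]. They proved that $L_1-L_2$ is at least as good as $L_1$ for uniform recovery, and better in a boundary case of the null space property. To our knowledge, the size of the advantage was not known for any pair $(p,q)$.

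For Gaussian matrices, the phase transition of $L_1$ minimization was found by Donoho and Tanner [7], and that of general convex penalties by Amelunxen et al. [1]. For $p<1$ there are bounds and limiting cases [9, 18, 21] and replica predictions [25]. These first-order results cannot distinguish (2) from (1), because the difference between the two models is of lower order.

Here we compute this difference. Put

$$\gamma=\frac1p-\frac1q,\qquad \theta=\left[\frac pq\Big(\frac{2(1-p)}{p}\Big)^{\frac{q-p}{2-p}}\right]^{1/q},\qquad \Delta=\Delta(s)=\frac{2p(1-\theta)}{2-p}\,\alpha\,s^{1-\gamma}. \tag{3}$$

Our main result, Theorem 4.1, says that on $s$-sparse signals of constant magnitude, (2) performs as (1) does at sparsity $s-(1+o(1))\Delta$. Theorem 4.3 shows that $\gamma=1/2$ is a critical line. On or below it the two models can be completely separated, and above it they succeed and fail together. Theorems 4.2 and 4.4 bound the advantage for arbitrary signals and for uniform recovery.

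The proof does not need the threshold of either model to second order. We find the limiting shape of every vector that competes with $x$ near the threshold, and then compare two sparsity levels by a rotation of the null space.

Section 2 fixes notation and recalls known facts. Section 3 formulates the model and contains the lemmas. The recovery results are proved in Section 4, special cases follow in Section 5, and Section 6 concludes.

## 2. Notations and Preliminaries

For an index set $S$, we write $\mathbf 1_S$ for its indicator vector and $v_S$ for the vector equal to $v$ on $S$ and zero elsewhere. Except in Theorem 4.4, $A$ has independent $\mathcal N(0,1/N)$ entries. The parameters $p,q,\alpha$ are fixed, and limits are taken along sequences with

$$s\to\infty,\qquad M/s\to\infty. \tag{4}$$

"Whp" means with probability tending to one. The bounds implied by $o(\cdot)$ and $O(\cdot)$ are deterministic and uniform over the vectors considered. We put $L=\log(M/s)$, $n=N/(2L)$ and, with $0^0=1$,

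$$\beta=1-\frac p2,\qquad \kappa_*=\frac{2(1-p)}{2-p},\qquad m_r=\frac{(2-p)\kappa_*^{\,r-1}}{r},\qquad \nu=m_p^{-1/\beta}.$$

Since $\kappa_*^{2-p}m_p=2(1-p)/p$, we have

$$\theta^q=m_q\,\nu^{1-q/2}. \tag{5}$$

If $p=1$, then $\nu=1$ and $\theta=0$. If $p<1$, then $q\log\theta$ is convex in $q$, vanishes at $q=p$ and equals $\log(1-p)$ at $q=2$. Hence $\theta<1$ in all cases.

We use four known facts.

**(K1)** ([10, Chapter 9]) For a fixed set of $k$ columns, with probability at least $1-2e^{-Nt^2/2}$, all singular values of the submatrix lie within $\sqrt{k/N}+t$ of $1$. By a union bound, whp they lie within $C\sqrt{k\log(eM/k)/N}$ of $1$ for all sets of $k$ columns.

**(K2)** (Gordon [11]) Let $\Omega$ be a subset of the unit sphere and $g$ a standard Gaussian vector. If $\mathbb E\sup_{v\in\Omega}\langle g,v\rangle\le(1-\eta)\sqrt N$ for a fixed $\eta>0$ and $N\to\infty$, then whp $\ker A\cap\Omega=\emptyset$.

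**(K3)** (Wojtaszczyk [22]; see [10, Chapter 11]) If $M\ge2N$ and $N\to\infty$, then whp every $z\in\mathbb R^N$ equals $Au$ for some $u$ with $\|u\|_1\le C\sqrt{N/\log(eM/N)}\,\|z\|_2$.

**(K4)** (Borell [2]) Let $g,g'$ be standard Gaussian vectors with coordinatewise correlation $\varrho\in(0,1)$. Among sets $E$ of given Gaussian measure, half-spaces minimize $\mathbb P(g\in E,\ g'\notin E)$.

## 3. Formulation of Minimization Model

Let $R_\alpha(y)=\|y\|_p-\alpha\|y\|_q$ with $0\le\alpha\le1$. We say that $A$ *recovers $x$ at weight $\alpha$* if $R_\alpha(y)>R_\alpha(x)$ for every $y\ne x$ with $Ay=Ax$. Weight $0$ is model (1).

Let $P_\alpha(s)=P_\alpha(s,N,M)$ be the probability of recovering $x=\mathbf 1_S$, where $|S|=s$. By symmetry and homogeneity, it is the same for every signal with $s$ nonzero entries of equal magnitude. It is nondecreasing in $N$. Moreover $P_0$ is nonincreasing in $s$, because $\|y+e_j\|_p^p\le\|y\|_p^p+1$.

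In Lemmas 3.1–3.3 and 3.5 we take $x=\mathbf 1_S$ and assume that $n/s\to\nu_1\in(0,\infty)$.

**Lemma 3.1.** *Whp every $v\in\ker A$ satisfies*

$$\|v_{S^c}\|_1\ge(1-o(1))\sqrt n\,\|v\|_2,\qquad \|v\|_r\le Cs^{1/r-1/p}\|v\|_p\quad(1<r\le2).$$

*Proof.* For a unit vector $v$ and $t=\sqrt{2L}$,

$$\langle g,v\rangle\le\|g_S\|_2+\Big(\sum_i(|g_i|-t)_+^2\Big)^{1/2}+t\|v_{S^c}\|_1 .$$

Since $\mathbb E(|g_i|-t)_+^2\le e^{-t^2/2}=s/M$, the first two terms have total mean at most $2\sqrt s=o(\sqrt N)$. Applying (K2) to the unit vectors with $\|v_{S^c}\|_1\le(1-\eta)\sqrt n$ gives the first inequality.

The function $t\mapsto\log\|v\|_{1/t}$ is convex, and by the first inequality its mean slope on $[1/2,1]$ is at least $\log s-O(1)$. The same then holds on $[1/r,1/p]$, which gives the second inequality. □

Next we construct a feasible vector supported off $S$. The construction is a damped form of the successive encoder for sparse regression codes [20]. Its last step is the $L_p$ quotient property of [17].

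**Lemma 3.2.** *Whp there is $w$ supported on $S^c$ with $Aw=Ax$ and $\|w\|_p^p\le(m_p+o(1))\,n^\beta\|x\|_2^p$.*

*Proof.* Fix $\kappa\in(0,1)$, a small $\delta>0$ and an integer $J$. Let $\ell=\lfloor\delta n\rfloor$ and split $S^c$ into $J$ nearly equal groups. Put $z_0=Ax$ and $\rho_i=\|z_i\|_2$, so that $\rho_0=(1+o(1))\|x\|_2$ whp.

Given $z_{i-1}$, select the $\ell$ columns of group $i$ having the largest inner products with $z_{i-1}$. Let $u_i$ be their sum divided by $\sqrt\ell$, and set

$$z_i=z_{i-1}-\kappa\sqrt\delta\,\rho_{i-1}u_i .$$

Group $i$ is independent of $z_{i-1}$. The $\ell$ largest of about $M/J$ standard normal variables have average $(1+o(1))\sqrt{2L}$ whp, so the component of $u_i$ along $z_{i-1}$ is $\sqrt\delta+o(1)$. Its orthogonal component is unaffected by the selection and has norm $1+o(1)$. Therefore

$$\rho_i^2/\rho_{i-1}^2=(1-\kappa\delta)^2+\kappa^2\delta+o(1).$$

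The coefficients used in step $i$ contribute $(1+o(1))\delta n^\beta\kappa^p\rho_{i-1}^p$ to $\|w\|_p^p$. Summing the geometric series, the total is at most

$$(1+O(\delta))\,\frac{\kappa^p}{p(\kappa-\kappa^2/2)}\,n^\beta\rho_0^p .$$

The fraction tends to $m_p$ as $\kappa\to\kappa_*$.

Since $\rho_J/\rho_0$ is arbitrarily small for large $J$, it remains to represent every $z$ by columns in $S^c$ at cost $O(n^\beta\|z\|_2^p)$. By (K3), $z=Au$ with $u$ supported on $S^c$ and $\|u\|_1\le C\sqrt n\|z\|_2$. All columns have norm at most $2$ whp. Sample $k$ columns with probabilities $|u_j|/\|u\|_1$ (Maurey's argument). This gives a $k$-sparse $u'$ with

$$\|u'\|_1\le\|u\|_1,\qquad \|z-Au'\|_2\le2\|u\|_1/\sqrt k .$$

For a suitable $k=O(n)$, the residual is at most $\|z\|_2/2$, and $\|u'\|_p^p\le k^{1-p}\|u'\|_1^p=O(n^\beta\|z\|_2^p)$. Iterating on the residual completes the proof. □

The following lemma is the main step. It shows that this cost is optimal and that all nearly optimal vectors have the same $L_q$ norm.

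**Lemma 3.3.** *Let $p<1$ and $r\in\{p,1,q\}$. Whp every $v\in\ker A$ with $\|v_S\|_2=1$ and $\|v_{S^c}\|_p^p\le(m_p+o(1))n^\beta$ satisfies*

$$\|v_{S^c}\|_r^r=(m_r+o(1))\,n^{1-r/2}.$$

*Proof.* Write $h=v_S$ and $w=v_{S^c}$. Choose integers $\ell$ so that $\delta=\ell/n$ tends to a small positive constant. We write $o_\delta(1)$ for terms that vanish when first $s\to\infty$ and then $\delta\to0$.

*Step 1: blocks.* Split $w$ into blocks $w_1,w_2,\dots$ of $\ell$ coordinates, in order of decreasing magnitude, and let $a_i=\|w_i\|_2/\sqrt\delta$. The $a_i$ are nonincreasing. The inequalities $\ell^{1-r/2}\|w_{i+1}\|_2^r\le\|w_i\|_r^r\le\ell^{1-r/2}\|w_i\|_2^r$ give

$$\delta\sum_{i\ge2}a_i^r\le n^{r/2-1}\|w\|_r^r\le\delta\sum_{i\ge1}a_i^r. \tag{6}$$

Since $\|v\|_p^p=O(s^\beta)$, Lemma 3.1 gives $\|v\|_2=O(1)$. Hence $\delta a_1^p=O(\delta^\beta)$, and

$$\delta\sum_{i\ge1}a_i^p\le m_p+o_\delta(1). \tag{7}$$

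In particular $a_i\le C(\delta i)^{-1/p}$. As $p<1$, there is $J=J(\delta)$ with $\sum_{i>J}a_i\le\delta$.

Put $z_i=A(h+w_1+\dots+w_i)$ and $\rho_i=\|z_i\|_2$. By (K1) and $Av=0$,

$$\rho_0=1+o(1),\qquad\rho_J=o_\delta(1),\qquad\|Aw_i\|_2^2=\delta\chi_ia_i^2,\quad\chi_i=1+O(\sqrt\delta). \tag{8}$$

*Step 2: counting.* Replace $h$ and the directions of $w_1,\dots,w_J$ by points of fixed $1/L$-nets of the unit spheres on their index sets. Round each $\|w_i\|_2$, $i\le J$, up to a positive multiple of $1/L$. This changes $a_i$ and $\rho_i$ by $o(1)$ and preserves monotonicity, (7) and (8). We may therefore work with the rounded vectors, for which all $\rho_i>0$ almost surely.

Define $\zeta_i$ by $\langle z_{i-1},Aw_i\rangle=-\delta\rho_{i-1}a_i\zeta_i$. Then

$$\rho_i^2=\rho_{i-1}^2-2\delta\rho_{i-1}a_i\zeta_i+\delta\chi_ia_i^2. \tag{9}$$

For fixed $(h,w_1,\dots,w_k)$, the variable $\delta N\sum_{i\le k}\zeta_i^2$ is chi-square with $k$ degrees of freedom, because the blocks use disjoint columns. The number of rounded choices is at most

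$$(CL)^{s+k(\ell+1)}\binom M\ell^k=\exp\big((1+o(1))k\delta N/2\big).$$

A union bound shows that whp, for all choices,

$$\sum_{i\le k}\zeta_i^2\le k+o(1)\qquad(1\le k\le J). \tag{10}$$

Such constraints on all initial segments are familiar from Derrida's generalized random energy model [5].

*Step 3: a potential inequality.* Let $\psi(\zeta)=1+\beta(\zeta^2-1)\ge p/2$, and put

$$G_i=m_p(\rho_{i-1}^p-\rho_i^p),\qquad H_i=\delta a_i^p\,\psi(\zeta_i).$$

Since $a_i^p$ is nonincreasing, summation by parts and (10) give $\sum_{i\le J}a_i^p(\zeta_i^2-1)\le o(1)$. By (7) and (8),

$$\sum_{i\le J}H_i\le m_p+o_\delta(1),\qquad\sum_{i\le J}G_i=m_p+o_\delta(1). \tag{11}$$

Let $\kappa_i=\chi_ia_i/\rho_{i-1}$. Then (9) reads $\rho_i^2=\rho_{i-1}^2(1-t_i)$ with $t_i=\delta(2\kappa_i\zeta_i-\kappa_i^2)/\chi_i$, and

$$\tfrac p2\,m_p\rho_{i-1}^p\,t_i=\chi_i^{p-1}\delta a_i^p\,\phi(\kappa_i,\zeta_i),\qquad\phi(\kappa,\zeta)=p\,m_p\big(\kappa^{1-p}\zeta-\tfrac12\kappa^{2-p}\big).$$

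For $\zeta\ge0$, the unique maximizer of $\phi(\cdot,\zeta)$ is $\kappa_*\zeta$. Hence

$$\phi(\kappa,\zeta)\le\zeta^{2-p}\le\psi(\zeta), \tag{12}$$

and $\phi=\psi$ only at $(\kappa_*,1)$.

Fix a small $\eta>0$. Call $i\le J$ *good* if $|\kappa_i-\kappa_*|+|\zeta_i-1|<\eta$, and *bad* otherwise. We claim that there is $c_\eta>0$ such that, for small $\delta$,

$$G_i\le(1+O(\sqrt\delta))H_i\quad(i\text{ good}),\qquad G_i\le(1-c_\eta)H_i\quad(i\text{ bad}). \tag{13}$$

If $t_i\le0$, then $G_i\le0$. Otherwise $0<\kappa_i<2\zeta_i$, and we distinguish two cases according to a large constant $Z=Z(p)$.

- If $\zeta_i>Z$, then $1-(1-t)^{p/2}\le t$ gives $G_i\le(4/p)\delta a_i^p\zeta_i^{2-p}\le H_i/2$.
- If $\zeta_i\le Z$, then $t_i=O(\delta)$, so $G_i/H_i=(1+O(\sqrt\delta))\phi(\kappa_i,\zeta_i)/\psi(\zeta_i)$. The claim follows from (12) and compactness of $\{0\le\kappa\le2\zeta\le2Z\}$.

*Step 4: rigidity.* By (11) and (13), $\sum_{\rm bad}(H_i-G_i)=o_\delta(1)$. Using (13) again,

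$$\sum_{\rm bad}(H_i+|G_i|)=o_\delta(1).$$

Good steps decrease $\rho_i$, so all $\rho_i\le2$. It follows that $\sum_{\rm bad}|\rho_{i-1}^b-\rho_i^b|=o_\delta(1)$ for every $b\in[p,2]$. From (9),

$$\delta\chi_ia_i^2\le|\rho_i^2-\rho_{i-1}^2|+4\delta a_i|\zeta_i|,$$

and $4a|\zeta|\le\frac14a^{2-p}+16a^p\zeta^2\le\frac14a^2+Ca^p\psi(\zeta)$. Thus $\delta\sum_{\rm bad}a_i^2=o_\delta(1)$. Since $a^r\le a^p+a^2$, also $\delta\sum_{\rm bad}a_i^r=o_\delta(1)$.

At a good step, expanding $(1-t_i)^{r/2}$ gives

$$\delta a_i^r=(1+O(\eta+\sqrt\delta))\,m_r(\rho_{i-1}^r-\rho_i^r).$$

Summing and using (8), we obtain $\delta\sum_{i\le J}a_i^r=m_r+O(\eta)+o_\delta(1)$.

The term $\delta a_1^r$ is $o_\delta(1)$ whether step $1$ is good or bad. For $r\ge1$ the terms with $i>J$ contribute at most $\delta^2$, and for $r=p$ the required upper bound is the hypothesis. The lemma follows from (6) on letting $\delta\to0$ and then $\eta\to0$. □

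To treat $p<1$ and $p=1$ together, put

$$F_S(y)=\|y\|_p^p\quad(p<1),\qquad F_S(y)=\sum_{i\in S}y_i+\|y_{S^c}\|_1\quad(p=1).$$

**Definition 3.4.** A *rival* for $(A,S)$ is a vector $y$, one for each member of the sequence (4), with $Ay=A\mathbf 1_S$ and

$$\|y_S\|_1=o(s),\qquad\|y\|_1=O(s),\qquad\|y\|_q=(\theta+o(1))s^{1/q},\qquad F_S(y)=(1+o(1))s .$$

Note that $\beta\Delta=p(1-\theta)\alpha s^{1-\gamma}$, which is zero at weight $0$.

**Lemma 3.5.** *Let $0\le\alpha\le1$.*

*(i) If $\nu_1<\nu$, then $P_\alpha(s)\to0$. If $\nu_1>\nu$, then $P_\alpha(s)\to1$.*

*(ii) If $\nu_1=\nu$, then whp failure at weight $\alpha$ implies that there is a rival with $F_S(y)\le s-(1-o(1))\beta\Delta$.*

*(iii) If a rival has $F_S(y)<s-(1+\eta)\beta\Delta$ for a fixed $\eta>0$, then recovery at weight $\alpha$ fails for large $s$.*

*Proof.* If $\nu_1<\nu$, Lemma 3.2 gives a feasible $w$ with $\|w\|_p^p\le((\nu_1/\nu)^\beta+o(1))s$. Since $R_\alpha(x)=(1-o(1))s^{1/p}$, recovery fails.

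Now let $\nu_1\ge\nu$. Suppose that $y=x+v$, $0\ne v\in\ker A$ and $R_\alpha(y)\le R_\alpha(x)$. Write

$$h=v_S,\qquad w=v_{S^c},\qquad\tau=\|h\|_2/\sqrt s,\qquad D=s-\|x+h\|_p^p .$$

With $t_-=\max(-t,0)$, we have $1-|1+t|^p\le\min(t_-,1)$. Hence

$$D\le\min(\|h_-\|_1,s)\le s\min(\tau,1)\le s\tau^p. \tag{14}$$

Also $\|y\|_p\le\|x\|_p+\|v\|_q$, so Lemma 3.1 gives $\|y\|_p^p\le s+o(\|v\|_p^p)$. As $\|h\|_p^p\le s\tau^p$, this yields

$$\|w\|_p^p\le D+o(s\tau^p). \tag{15}$$

In particular $\tau>0$. Lemma 3.3 applied to $v/\|h\|_2$, or Lemma 3.1 if $p=1$, gives

$$\|w\|_p^p\ge((\nu_1/\nu)^\beta-o(1))\,s\tau^p .$$

For $\nu_1>\nu$ this contradicts (14) and (15), which proves (i). For $\nu_1=\nu$ we get

$$D=(1+o(1))s\tau^p,\qquad\|w\|_p^p=(1+o(1))s\tau^p. \tag{16}$$

*The case $p<1$.* By (14) and (16), $\tau=1+o(1)$ and $\|h_-\|_1\ge(1-o(1))s$. The Cauchy–Schwarz inequality then shows that the positive part of $h$ has Euclidean norm $o(\sqrt s)$. Thus $\sum h_i=-(1+o(1))s$, and $\|y_S\|_2^2=s+2\sum h_i+\|h\|_2^2=o(s)$. By Lemma 3.3, (5) and (16), $y$ is a rival.

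For any rival, the inequality $R_\alpha(y)\le R_\alpha(x)$ has the form

$$\|y\|_p\le s^{1/p}\big(1-(1-\theta+o(1))\alpha s^{-\gamma}\big),$$

that is, $F_S(y)\le s-(1+o(1))\beta\Delta$. This proves (ii) and (iii).

*The case $p=1$.* Put $t=-\sum h_i/s$. Since $D\le ts\le\tau s$, (14) and (16) give $t=(1+o(1))\tau\le1+o(1)$. By Lemma 3.1, $\|v\|_2\le(1+o(1))t\sqrt s$.

The feasible vector $\tilde y=x+v/t$ is orthogonal to $x$, so $\|\tilde y\|_2^2=\|v\|_2^2/t^2-s=o(s)$. Also $\|\tilde y\|_1=O(s)$, so $\|\tilde y\|_q=o(s^{1/q})$ by interpolation. Thus $\tilde y$ is a rival, with $F_S(\tilde y)=\|w\|_1/t$.

From $y=(1-t)x+t\tilde y$ we get $\|y\|_q\le(1-t+o(t))s^{1/q}$. Therefore

$$\|w\|_1\le D+\alpha(\|y\|_q-s^{1/q})\le t\big(s-(1-o(1))\alpha s^{1/q}\big),$$

which is (ii). For any rival $y$, the directional derivative of $R_\alpha$ at $x$ along $y-x$ is $F_S(y)-s+(1+o(1))\alpha s^{1/q}$. This gives (iii). □

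We now transfer rivals from one sparsity level to another.

**Lemma 3.6.** *Let $S,S'$ be nested sets, in either order, of sizes $s,s'$. Let $T$ be their symmetric difference, with $1\le k=|T|=o(s)$. Let $U$ be the rotation of the plane spanned by $\mathbf 1_S,\mathbf 1_{S'}$ that takes $\mathbf 1_S/\sqrt s$ to $\mathbf 1_{S'}/\sqrt{s'}$, extended by the identity. If $y$ is a rival for $(A,S)$ and $\|y_T\|_1=o(k)$, then $(AU^{-1},S')$ has a rival $y'$ with*

$$F_{S'}(y')-s'=F_S(y)-s+\beta(s-s')+o(k).$$

*Proof.* The normalized indicators of $S\cap S'$ and $T$ form an orthonormal basis of the plane. In this basis $y$ has coordinates $o(\sqrt s)$ and $o(\sqrt k)$. The angle of $U$ is $O(\sqrt{k/s})$, so $Uy-y$ has coordinates $o(k/\sqrt s)$ and $o(\sqrt k)$. Consequently

$$U(y-\mathbf 1_S)=y+b\mathbf 1_T-\lambda\mathbf 1_{S'},\qquad b=o(1),\qquad\lambda=1+\frac{s-s'}{2s}+o(k/s).$$

Put $y'=(y+b\mathbf 1_T)/\lambda$. Then $y'-\mathbf 1_{S'}\in\ker(AU^{-1})$, and $y'$ inherits the estimates of Definition 3.4. For both forms of $F$,

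$$F_{S'}(y')=\lambda^{-p}\big(F_S(y)+o(k)\big)=F_S(y)-\tfrac p2(s-s')+o(k).\qquad\square$$

The last lemma is needed only for Theorem 4.3(ii). For convex penalties a stronger statement is in [1]. A spectral argument for subspaces over finite fields appears in [16].

**Lemma 3.7.** *Fix $s,M$ and $\xi\in(0,1/2)$. At most $C_\xi\sqrt{N_1}$ integers $N\le N_1$ satisfy $\xi\le P_0(s,N,M)\le1-\xi$, where $C_\xi$ depends only on $\xi$.*

*Proof.* Let $N\ge2$ and rescale the entries $g_{ij}$ of $A$ to unit variance. The indicator $f$ of recovery is invariant under left multiplication by orthogonal matrices. So is each component $f_d$ of degree $d$ in its Hermite expansion.

Put $\partial_{ij}^*=g_{ij}-\partial_{ij}$ and $E_{ik}=\sum_j\partial^*_{ij}\partial_{kj}$. The operator $E_{ii}$ multiplies a product of Hermite polynomials by its degree $d_i$ in row $i$.

Fix $d\ge1$ with $f_d\ne0$, and let $u=f_d/\|f_d\|$, with norms taken in Gaussian $L^2$. The squared Hermite coefficients of $u$ define an exchangeable law for $(d_1,\dots,d_N)$ with sum $d$. Under it, $\mathbb Ed_1=\mu:=d/N$ and $\mathbb Ed_1d_2\le\mu^2$.

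Since $E_{12}-E_{21}$ generates rotations of the first two rows, $E_{12}u=E_{21}u$. Invariance under rotation by $\pm\pi/4$ gives $\|E_{11}u\|=\|\frac12(E_{11}+E_{22})u\pm E_{12}u\|$. Hence

$$\mathbb Ed_1^2=\tfrac14\mathbb E(d_1+d_2)^2+\|E_{12}u\|^2 .$$

The commutation relations and the Cauchy–Schwarz inequality give

$$\|E_{12}u\|^2=\sum_j\|\partial_{2j}u\|^2+\sum_{j,k}\langle\partial_{1k}\partial_{2j}u,\partial_{1j}\partial_{2k}u\rangle\le\mathbb Ed_2+\mathbb Ed_1d_2 .$$

Thus $\mathbb Ed_1^2\le2\mu+3\mu^2$. By the second moment inequality,

$$\mathbb P(d_1\ge1)\ge\frac{\mu}{2+3\mu}\ge\frac{1-\varrho^d}{5},\qquad\varrho=1-\frac1N .$$

Let $\bar f$ be the average of $f$ over the first row. It equals $1$ whenever the other rows already recover $x$. Therefore

$$P_0(s,N,M)-P_0(s,N-1,M)\ge\|f\|^2-\|\bar f\|^2\ge\frac15\sum_d(1-\varrho^d)\|f_d\|^2 .$$

The last sum is $\mathbb P(f(g)=1,\ f(g')=0)$ for $\varrho$-correlated matrices $g,g'$. By (K4) it is at least $c_\xi/\sqrt N$ when $\mathbb Ef\in[\xi,1-\xi]$. The increments on the left sum to at most $1$, and the lemma follows. □

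## 4. Recovery Results

Throughout this section, $0<p\le1<q\le2$ and $0<\alpha\le1$.

**Theorem 4.1.** *Assume (4), let $\Delta$ be given by (3), and fix $\eta\in(0,1)$. Then, uniformly in $N$,*

$$P_0\big(s-\lfloor(1-\eta)\Delta\rfloor\big)-o(1)\ \le\ P_\alpha(s)\ \le\ P_0\big(s-\lceil(1+\eta)\Delta\rceil\big)+o(1).$$

*Proof.* Take any sequence of values of $N$. Passing to a subsequence, we may assume $n/s\to\nu_1\in[0,\infty]$. Since $\Delta=o(s)$, if $\nu_1\ne\nu$ then all three probabilities have the same limit, by Lemma 3.5(i) and monotonicity in $N$. So let $\nu_1=\nu$.

*Lower bound.* Let $k=\lfloor(1-\eta)\Delta\rfloor$, and suppose that $A$ fails to recover $\mathbf 1_S$ at weight $\alpha$. Outside an event of probability $o(1)$, Lemma 3.5(ii) gives a rival with $F_S(y)-s\le-(1-o(1))\beta\Delta$. If $k=0$, Lemma 3.5(iii) already gives failure at weight $0$.

If $k\ge1$, choose a uniformly random $k$-set $T\subset S$, independently of $A$, and put $S'=S\setminus T$. The mean of $\|y_T\|_1$ over $T$ is $k\|y_S\|_1/s=o(k)$. By Markov's inequality and Lemma 3.6, whp $(AU^{-1},S')$ has a rival with

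$$F_{S'}(y')-s'\le-(1-o(1))\beta\Delta+\beta k<0 .$$

By Lemma 3.5(iii), $AU^{-1}$ fails to recover $\mathbf 1_{S'}$ at weight $0$. Given $T$, this matrix has the same law as $A$. Hence $1-P_\alpha(s)\le1-P_0(s-k)+o(1)$.

*Upper bound.* Let $k=\lceil(1+\eta)\Delta\rceil$ and $|S'|=s'=s-k$. Suppose that $A$ fails to recover $\mathbf 1_{S'}$ at weight $0$. Outside an event of probability $o(1)$, there is a rival $y'$ with $F_{S'}(y')\le s'$.

Choose a uniformly random $k$-set $T$ outside $S'$, independently of $A$, and put $S=S'\cup T$. The mean of $\|y'_T\|_1$ is $O(ks/M)=o(k)$. Apply Lemma 3.6 with the two sets interchanged. Whp the rotated matrix has a rival for $S$ with

$$F_S(y)-s\le-(1-o(1))\beta k<-(1+\eta/2)\beta\Delta .$$

By Lemma 3.5(iii), it fails at weight $\alpha$. Hence $1-P_0(s-k)\le1-P_\alpha(s)+o(1)$. □

The next bound holds for every signal and in all dimensions. Its last step is a change of measure of the kind used by Chatterjee [4].

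**Theorem 4.2.** *Let $x\in\mathbb R^M$ satisfy $R_\alpha(x)>0$. Let $u$ be the gradient of $\|\cdot\|_q$ at $x$, and put $\varepsilon=\alpha\|x\|_2\|u\|_2/R_\alpha(x)$. Then*

$$\mathbb P\big(\text{(2) recovers }x\big)\le\mathbb P\big(\text{(1) recovers }x\big)+\varepsilon\sqrt{N/2}.$$

*Proof.* Put $b=\alpha u/R_\alpha(x)$ and $Q=I+xb^T$. Then $\det Q=1+t$, where $t=\langle b,x\rangle\in[0,\varepsilon]$.

Suppose that $AQ$ fails to recover $x$ at weight $0$. Then there is $y=x+v$ with $v\ne0$, $AQv=0$ and $\|y\|_p\le\|x\|_p$. We have

$$\langle u,y\rangle\le\|y\|_q\le\|y\|_p\le\|x\|_p ,$$

and equality throughout would force $y=x$. Thus $\lambda=1-\langle b,v\rangle$ satisfies

$$\lambda R_\alpha(x)=\|x\|_p-\alpha\langle u,y\rangle>0,\qquad R_\alpha(y)\le\lambda R_\alpha(x).$$

Now $y/\lambda-x=Qv/\lambda$ is a nonzero vector in $\ker A$, and $R_\alpha(y/\lambda)\le R_\alpha(x)$. So $A$ fails at weight $\alpha$.

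The relative entropy of the law of $AQ$ with respect to that of $A$ is

$$N\big(\tfrac12\varepsilon^2+t-\log(1+t)\big)\le N\varepsilon^2 .$$

Pinsker's inequality completes the proof. □

We can now decide for which exponents the advantage is visible.

**Theorem 4.3.** *(i) Let $\gamma>1/2$. Assume (4) and $\log M=s^{o(1)}$. Then the probability that exactly one of the models (1) and (2) recovers $\mathbf 1_S$ tends to $0$, uniformly in $N$.*

*(ii) Let $\gamma\le1/2$, $\sigma\to\infty$ and $M/\sigma\to\infty$, and put $N_1=2\nu\sigma\log(M/\sigma)$. For all but $o(N_1)$ integers $N\in[N_1,2N_1]$ there is $s_0\asymp\sigma$ such that, for every fixed $\eta\in(0,1/2)$,*

$$P_0(s)\to0\quad\text{and}\quad P_\alpha(s)\to1\qquad\text{whenever}\quad\eta\Delta(s_0)\le s-s_0\le(1-\eta)\Delta(s_0).$$

*Proof.* (i) As in Theorem 4.1, we may assume $n/s\to\nu$. By Lemma 3.5(ii) and (iii), whp failure of (2) implies failure of (1). So the probability in question is $P_\alpha(s)-P_0(s)+o(1)$. Here $N=s^{1+o(1)}$, and Theorem 4.2 applies with $\varepsilon=O(s^{-\gamma})$. Hence $\varepsilon\sqrt N\to0$.

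(ii) Let $s_0=s_0(N)$ be the largest $s$ with $P_0(s)\ge1/2$. By Lemma 3.5(i) and monotonicity, $(1-o(1))\sigma\le s_0\le(2+o(1))\sigma$.

Let $W_N$ be the number of $s\in[\sigma/2,3\sigma]$ with $\xi\le P_0(s)\le1-\xi$. Counting pairs $(s,N)$ by Lemma 3.7, the average of $W_N$ over $N\in[N_1,2N_1]$ is

$$O(C_\xi\,\sigma/\sqrt{N_1})=o(\sqrt\sigma).$$

This average is still $o(\sqrt\sigma)$ if $\xi\to0$ slowly enough. Since $\gamma\le1/2$, Markov's inequality gives $W_N=o(\Delta(s_0))$ for all but $o(N_1)$ values of $N$.

For these $N$, monotonicity in $s$ gives $P_0(s)\to0$ for $s\ge s_0+\eta\Delta(s_0)$, and $P_0(s)\to1$ for $s\le s_0-\eta\Delta(s_0)/3$. The lower bound of Theorem 4.1, with $\eta/2$ in place of $\eta$, then gives $P_\alpha(s)\to1$ in the stated range. □

Restricted isometry conditions concern the simultaneous recovery of all sparse vectors. For that notion the advantage almost disappears.

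**Theorem 4.4.** *Let $A$ be any real matrix. If (2) recovers every $s$-sparse vector, then (1) recovers every $(s-1)$-sparse vector.*

*Proof.* By the null space criterion [12], it suffices to show that $\|v_K\|_p^p<\|v_{K^c}\|_p^p$ whenever $0\ne v\in\ker A$ and $|K|\le s-1$.

There is $j\notin K$ with $v_j\ne0$, since otherwise the sparse signal $v$ would not be recovered. Changing the sign of $v$, we may assume $v_j<0$. Let $K'=K^c\setminus\{j\}$.

For a fixed real $c$ and a fixed vector $w$ with $w_j=0$, as $t\to\infty$,

$$R_\alpha\big((t+c)e_j+w\big)=(1-\alpha)(t+c)+\big(\tfrac1p\|w\|_p^p+o(1)\big)t^{1-p}.$$

The signal $x=te_j-v_K$ is $s$-sparse, so

$$0<R_\alpha(x+v)-R_\alpha(x)=(1-\alpha)v_j+\tfrac1p\big(\|v_{K'}\|_p^p-\|v_K\|_p^p+o(1)\big)t^{1-p}.$$

Since $(1-\alpha)v_j\le0$, we obtain $\|v_K\|_p^p\le\|v_{K'}\|_p^p<\|v_{K^c}\|_p^p$. □

**Remark 4.5.** A gain of one does occur. Let $\alpha=1$ and let $\ker A$ be spanned by $(t,1,1)$ with $t^p>2$. Then (1) fails on $e_1$. Model (2) recovers all $1$-sparse vectors, because $R_1$ vanishes exactly on them.

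**Remark 4.6.** We have used no result of [15]. Inequality (14) of that paper applies the triangle inequality to $\|\cdot\|_p$, which is not available for $p<1$.

## 5. Remarks on Special Cases

**Corollary 5.1.** *For $p=1$, the translation in Theorem 4.1 is $\Delta=2\alpha s^{1/q}$, and the separation in Theorem 4.3(ii) holds for every $q\in(1,2]$. In particular, in this setting $L_{1-2}$ minimization gains $(2+o(1))\sqrt s$ nonzero entries over $L_1$ minimization.*

*Proof.* Here $\theta=0$ and $\gamma=1-1/q\le1/2$. □

**Corollary 5.2.** *Suppose that $\gamma>1/2$, which holds if $p\le2/3$, and also if $q=2$ and $p<1$. Let $x$ have $s\to\infty$ nonzero entries whose magnitudes have bounded ratios, and let $N\le s^{1+o(1)}$. Then, for arbitrary $M$, the recovery probability of (2) exceeds that of (1) by at most $s^{1/2-\gamma+o(1)}=o(1)$.*

*Proof.* For such signals, $\varepsilon=O(s^{-\gamma})$ in Theorem 4.2. □

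## 6. Conclusions

For Gaussian measurements and signals of constant magnitude, the weighted $L_{p-q}$ model improves on $L_p$ minimization by $(1+o(1))\Delta$ nonzero entries, with $\Delta$ given by (3). When $\log M=s^{o(1)}$, this separates the two models exactly when $1/p-1/q\le1/2$, and the $L_{1-2}$ model lies on the boundary of that region. For uniform recovery the improvement never exceeds one entry.

These results concern global minimizers. We have not determined the exact translation for unequal magnitudes or for sparsity proportional to the dimension, although the bound of Theorem 4.2 applies in both cases.
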